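\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[noadjust]{cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\def\rea{\mathbb{R}}
\def\rat{\mathbb{Q}}
\def\calm{\mathcal{M}}
\def\tm{\widetilde{\mathcal{M}}}
\def\frg{\mathfrak{g}}
\def\frn{\mathfrak{n}}
\def\frs{\mathfrak{s}}

\title{Time-Varying Control Contraction Metrics\\ on Compact Manifolds and Lie Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many inputs a system on a compact manifold needs in order to have a control contraction metric (CCM), when the drift, the input fields and the metric may all depend on time. CCMs are taken in the strong sense: smooth, uniformly bounded, and with Killing input fields. On a torus of any dimension, one input is enough. We prove that a closed manifold carrying a CCM with at most two inputs, or with commuting input fields, is homotopy equivalent to a torus. On a compact connected Lie group, the least number of inputs is one for tori, three for nonabelian groups whose simple factors all have rank one, and at least four otherwise. For any number of inputs, a CCM on a closed manifold forces the center of the fundamental group to have finite index and the universal cover to be rationally elliptic.
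\end{abstract}

{\keywords nonlinear systems, contraction analysis, Lie groups, time-varying systems, topological obstructions}

\section{Introduction}

Contraction analysis certifies stability by exhibiting a metric in which the flow shortens curves \cite{LS}. A control contraction metric (CCM) asks for shortening only in the directions orthogonal to the inputs, and a feedback integrated along a path takes care of the others \cite{MS}. Wu, Yi and Manchester \cite{WYM} carried this method over to submanifolds and Lie groups; see \cite{LQL} for a recent robust design on Lie groups. The conditions in \cite{WYM} require the input fields to be Killing, and they allow the drift, the input fields and the metric to vary with time. The authors point out that topology may stand in the way, but do not determine when it does.

Several obstructions are known for related problems. A contraction region of an autonomous system is contractible \cite{SB}. For an invariant metric on a naturally reductive space it contains no closed geodesic \cite{HC}. Continuous feedback cannot globally stabilize a point of a compact manifold \cite{BB}, and \cite{JM} surveys many results of this type. None of them excludes a CCM, because the associated controller depends on a path and not only on the state. Moreover, time dependence is a classical way around such obstructions \cite{Cor}.

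Time dependence helps here too. On a compact manifold, a CCM that is constant in time requires full actuation (Remark~\ref{rem:static}). Yet a single input with a moving direction is enough on every torus: the metric shrinks in the unactuated directions and is restored in each direction when its turn comes. It is natural to ask whether the same can be done on $SO(3)$, or on any other compact manifold. To our knowledge this question has not been studied. Our contributions, all for smooth CCMs in the sense of \cite{WYM} on closed connected manifolds, are as follows.

\begin{itemize}
\item[1.] With at most two inputs, or with any number of commuting input fields, the manifold must be homotopy equivalent to a torus (Theorem~\ref{thm:few}).

\item[2.] We determine all compact connected Lie groups on which three inputs suffice. They are the groups whose simple factors all have rank one (Theorem~\ref{thm:lie}).

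\item[3.] For any number of inputs, the orbits of the groups generated by the input fields account for a finite-index subgroup of the fundamental group and for all higher rational homotopy of odd degree (Theorem~\ref{thm:main}). Hence the universal cover is rationally elliptic (Corollary~\ref{cor:ell}).
\end{itemize}

The proofs use a measure of the size of a metric that the inputs cannot restore. Volume and diameter will not do, as the torus shows. We use the length needed to carry cohomology of high degree in the loop space. Such lengths were studied by Gromov \cite{Gro} and by Hingston and Rademacher \cite{HR}. We modify them so that the endpoint of a path may be moved by the inputs at no cost. The idea that an asymptotic minimax value should see only one momentum level of a torus action was suggested by the work of Entov and Polterovich \cite{EP}.

{\it Notations:} $\calm$ is a closed (compact, without boundary) connected manifold of dimension $n\ge1$, with base point $p$, universal cover $\tm$ and a fixed Riemannian metric $g_\circ$. $L_X$ is the Lie derivative. Paths are defined on $[0,1]$ unless stated otherwise, and path spaces carry the topology of uniform convergence. We write $\gamma*\eta$ for concatenation and $\overline\gamma$ for the reversed path. The \emph{orbit map} of a group acting on $\calm$ is $a\mapsto ap$. An element $Z$ of its Lie algebra is identified with the vector field $x\mapsto\frac{d}{ds}\big|_{0}\exp(sZ)x$.

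\section{Preliminaries}

We study systems
\begin{equation}\label{sys}
\dot x=f(x,t)+\sum_{i=1}^m u_i\,b_i(x,t),\qquad x\in\calm,\ t\ge0,
\end{equation}
with $f$ and $b_i$ smooth. Following \cite[Sec.~III]{WYM}, a \emph{CCM} is a smooth family of Riemannian metrics $g_t$ with the following properties, for some $a_1,a_2,\lambda>0$ and all $t\ge0$.

\begin{itemize}
\item[\bf A0] $a_1g_\circ\le g_t\le a_2g_\circ$.
\item[\bf A1] If $v\neq0$ and $g_t(b_i,v)=0$ for all $i$, then
\[
(\partial_tg_t+L_fg_t+2\lambda g_t)(v,v)<0 .
\]
\item[\bf A2] $L_{b_i}g_t=0$ for all $i$.
\end{itemize}

For an embedded manifold, the matrix form used in \cite{WYM} is recovered from $g_t(v,v)=v^\top M(x,t)v$. That paper also assumes the $b_i$ to be pointwise independent. Our necessary conditions do not need this assumption, and our examples satisfy it.

\vspace{.4em}
\noindent\textbf{Problem set.} Given $\calm$ and $m$, decide whether some system \eqref{sys} has a CCM.
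\vspace{.4em}

Along a geodesic $\gamma$ of a metric $g$, every vector field $X$ satisfies
\begin{equation}\label{eq:geo}
(L_Xg)(\dot\gamma,\dot\gamma)=2\,\frac{d}{ds}\,g(X,\dot\gamma).
\end{equation}
In particular, $g(X,\dot\gamma)$ is constant when $X$ is Killing.

\begin{rem}\label{rem:static}
Suppose that a CCM does not depend on $t$. A unit speed geodesic that starts orthogonal to the fields $b_i(\cdot,0)$ remains so. By {\bf A1} and \eqref{eq:geo}, the bounded function $g(f(\cdot,0),\dot\gamma)$ then has derivative less than $-\lambda$ forever, which is impossible. So the $b_i$ span every tangent space. A similar argument for closed geodesics appears in \cite{HC}.
\end{rem}

For fixed $t$, let $G_t$ be the closure of the group generated by the flows of the fields $b_i(\cdot,t)$ in the isometry group of $g_t$. It is a compact connected Lie group. Denote its Lie algebra by $\frg_t$. The \emph{momentum} $J(v)\in\frg_t^*$ of a tangent vector is defined by $J(v)(Z)=g_t(Z,v)$. It is $G_t$-equivariant and constant along geodesics.

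We call an ideal $\frn\subset\frg_t$ \emph{sufficient} if every coadjoint orbit in the annihilator of $\frn$ contains a covector that vanishes on $b_1(\cdot,t),\dots,b_m(\cdot,t)$. The ideal $\frg_t$ itself is always sufficient. When $m$ is small, much smaller ideals will turn out to be sufficient.

We use three facts from rational homotopy theory. Write $\Omega X$ for the space of null-homotopic based loops in $X$.

\begin{itemize}
\item[\bf T1] The Hurewicz map $\pi_q(X)\otimes\rat\to H_{q-1}(\Omega X;\rat)$, $q\ge2$, has a linear left inverse that is natural in $X$.
\end{itemize}
Indeed, $H_*(\Omega X;\rat)$ is naturally the enveloping algebra of the rational homotopy Lie algebra \cite{MM}. The Poincar\'e--Birkhoff--Witt symmetrization gives a natural projection onto that Lie algebra.

In the next two facts, $X$ is a simply connected CW complex whose total rational cohomology has finite dimension.
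\begin{itemize}
\item[\bf T2] The images of the orbit maps of all actions of connected Lie groups on $X$ span a finite-dimensional subspace of $\pi_*(X)\otimes\rat$.
\item[\bf T3] Let $q_0\ge1$. If $\pi_q(X)\otimes\rat=0$ for all odd $q>q_0$, then the same holds for all $q>q_0$.
\end{itemize}
Both follow from theorems of F\'elix and Halperin \cite[\S28]{FHT}. The images in {\bf T2} lie in the rational Gottlieb group, whose dimension is at most the rational category of $X$, which is finite. In {\bf T3}, the $q_0$-connected cover of $X$ has a polynomial rational cohomology ring. Its rational category is finite by the mapping theorem, so this ring has no generators.

The space $X$ is \emph{rationally elliptic} if $\pi_*(X)\otimes\rat$ also has finite dimension.

\section{Time-Varying CCMs on Compact Manifolds}

\subsection{A length invariant}

Throughout this subsection, fix an odd $q\ge3$ and a nonzero homomorphism $\varphi:\pi_q(\calm,p)\to\rat$. Composing $\varphi$ with the left inverse in {\bf T1} defines a class $y\in H^{q-1}(\Omega\calm;\rat)$.

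An \emph{anchor} is a continuous pointed map $e:(Y,o)\to(\calm,p)$ from a simply connected manifold, possibly noncompact, such that $\varphi\circ e_*=0$ on $\pi_q(Y)$. By naturality,
\begin{equation}\label{eq:anchor}
(\Omega e)^*y=0 .
\end{equation}

A \emph{$(k,d)$-family} consists of an anchor with $\dim Y\le d$, and of paths $\gamma_z$ in $\calm$ and $\eta_z$ in $Y$ that depend continuously on a point $z$ of a compact polyhedron. We require that
\[
\gamma_z(0)=p,\qquad \eta_z(0)=o,\qquad \gamma_z(1)=e(\eta_z(1)),
\]
and that the loops $\Lambda(z)=\gamma_z*\overline{e\circ\eta_z}$ lie in $\Omega\calm$ and satisfy
\[
\Lambda^*y^k\ne0 .
\]
Let $\ell_{k,d}(g)$ be the infimum of those $\ell$ for which there is a $(k,d)$-family with every $\gamma_z$ $\ell$-Lipschitz for $g$. No bound is placed on $\eta_z$. Define
\begin{equation}\label{eq:c}
c(g)=\lim_{d\to\infty}\ \liminf_{k\to\infty}\ \frac{\ell_{k,d}(g)}{k}.
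\end{equation}
The outer limit exists because $\ell_{k,d}$ is nonincreasing in $d$.

\begin{lem}\label{lem:basic}
For all metrics $g,g'$ on $\calm$:
\begin{itemize}
\item[(i)] $0<c(g)<\infty$;
\item[(ii)] if $g'\le\sigma^2g$ with $\sigma>0$, then $c(g')\le\sigma c(g)$;
\item[(iii)] $c(\psi^*g)=c(g)$ for every diffeomorphism $\psi$ smoothly isotopic to the identity.
\end{itemize}
\end{lem}

\begin{proof}
1) \emph{Finiteness.} Choose $\alpha$ with $\varphi(\alpha)\ne0$. A smooth representative of $\alpha$ gives a pointed map $S^{q-1}\to\Omega\calm$ whose loops are $C$-Lipschitz for some $C$. Concatenating $k$ copies gives a map $\Lambda:(S^{q-1})^k\to\Omega\calm$ whose loops are $Ck$-Lipschitz. Let $w_i$ be the generator of $H^{q-1}$ of the $i$th factor. Restriction to the factors shows that $\Lambda^*y=\varphi(\alpha)\sum_iw_i$. Since $q-1$ is even,
\[
\Lambda^*y^k=k!\,\varphi(\alpha)^k\,w_1\cdots w_k\ne0 .
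\]
Taking $Y$ to be a point, we obtain $c(g)\le C$.

2) \emph{Positivity.} Let $r$ be the injectivity radius of $g$. Consider a $(k,d)$-family of $\ell$-Lipschitz paths and put $K=\lfloor\ell/r\rfloor+1$. Let $U\subset\calm^{K-1}\times Y$ be the open set of those $(x_1,\dots,x_{K-1},w)$ for which consecutive points in the list
\[
p,\ x_1,\ \dots,\ x_{K-1},\ e(w)
\]
are at distance less than $r$. Each point of $U$ determines a broken geodesic $\gamma$ through this list.

Let $X$ be the space of pairs formed by a point of $U$ and a path $\eta$ in $Y$ from $o$ to $w$. The projection $X\to U$ is a fibration with connected fibers. Put $\Xi=\gamma*\overline{e\circ\eta}$, and discard the components of $U$ over which these loops are not null-homotopic. This defines $\Xi:X\to\Omega\calm$.

Fix a path $\eta_0$ in one fiber. The map $\zeta\mapsto\overline\zeta*\eta_0$ is a homotopy equivalence from $\Omega Y$ to that fiber. Its composition with $\Xi$ is homotopic to $\Omega e$, because the loop $\gamma*\overline{e\circ\eta_0}$ is null-homotopic. By \eqref{eq:anchor}, $\Xi^*y$ vanishes on every fiber.

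Let $D=\dim U\le n(K-1)+d$. Triangulate $U$ and group the open stars of the barycentric subdivision by the dimension of the corresponding simplex. This covers $U$ by $D+1$ open sets, each a disjoint union of contractible open sets. The class $\Xi^*y$ vanishes over each of them, so $(\Xi^*y)^{D+1}=0$.

Since $\ell/K<r$, the paths $\gamma_z$ can be deformed, with fixed endpoints and continuously in $z$, to the broken geodesics through the points $\gamma_z(i/K)$ \cite[\S16]{Mil}. Hence $\Lambda$ factors through $\Xi$ up to homotopy. Therefore $k\le D\le n\ell/r+d$, and $c(g)\ge r/n$.

3) \emph{Comparison and invariance.} Claim (ii) is immediate. For (iii), take a family that is $\ell$-Lipschitz for $\psi^*g$. Replace $\gamma_z$ by the path that follows the isotopy from $p$ to $\psi(p)$, runs along $\psi\circ\gamma_z$, and follows the isotopy back to $\gamma_z(1)$. This is a homotopy of the family with fixed endpoints. With time divided suitably among the three pieces, the new paths are $(\ell+C')$-Lipschitz for $g$, where $C'$ depends only on $g$ and the isotopy. So $c(g)\le c(\psi^*g)$. The reverse inequality follows by using $\psi^{-1}$.
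\end{proof}

The next lemma explains the role of anchors. Velocity along suitable group orbits can be removed from a family at no cost.

\begin{lem}\label{lem:gauge}
Let a simply connected Lie group $N$ act smoothly on $\calm$, and suppose that its orbit map is an anchor. Let $g',g''$ be metrics with $g'$ invariant under $N$. Suppose that a smooth one-form $\kappa$ with values in the Lie algebra of $N$ satisfies
\[
\|v+\kappa(v)(x)\|_{g'}\le\|v\|_{g''},\qquad x\in\calm,\ v\in T_x\calm .
\]
Then $c(g')\le c(g'')$.
\end{lem}

\begin{proof}
Take a $(k,d)$-family that is $\ell$-Lipschitz for $g''$. Define paths $a_z$ in $N$ by
\[
a_z^{-1}\dot a_z=\kappa(\dot\gamma_z),\qquad a_z(0)=1 .
\]
If $z_i\to z$, the uniformly bounded functions $\kappa(\dot\gamma_{z_i})$ converge weak-$*$ in $L^\infty$ to $\kappa(\dot\gamma_z)$. Hence $a_{z_i}\to a_z$ uniformly.

The path $\gamma_z'(s)=a_z(s)\gamma_z(s)$ has velocity $(a_z)_*(\dot\gamma_z+\kappa(\dot\gamma_z))$, so it is $\ell$-Lipschitz for $g'$. The map $e':N\times Y\to\calm$, $e'(a,w)=a\,e(w)$, is an anchor because its restrictions to the two factors are anchors. Put $\eta_z'=(a_z,\eta_z)$. The new loops are
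\[
(a_z\gamma_z)*\overline{a_z\,(e\circ\eta_z)} .
\]
Replacing $a_z(s)$ by $a_z(\theta s)$, with $\theta$ going from $1$ to $0$, deforms them to $\Lambda(z)$. Thus $\ell_{k,d+\dim N}(g')\le\ell_{k,d}(g'')$, and the claim follows from \eqref{eq:c}.
\end{proof}

We also need to know that $c$ decreases when geodesics shrink on average.

\begin{lem}\label{lem:avg}
Let $h$ be a smooth symmetric two-tensor and let $S,\mu>0$. Suppose that every unit speed geodesic of $g$ satisfies
\begin{equation}\label{eq:avg}
\frac1S\int_0^Sh(\dot\gamma,\dot\gamma)\,ds<-2\mu .
\end{equation}
Then $c(g+\tau h)\le e^{-\mu\tau}c(g)$ for all small $\tau>0$.
\end{lem}

\begin{proof}
Put $g^\tau=g+\tau h$. By compactness there is $\tau_0>0$ such that \eqref{eq:avg} holds, with a uniform margin, for the unit speed geodesics of all $g^\tau$ with $0\le\tau\le\tau_0$. Cutting a long geodesic into pieces of length $S$, we find $\ell_0$ with the following property. Every $g^\tau$-geodesic on $[0,1]$ of length $l\ge\ell_0$ satisfies
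\begin{equation}\label{eq:long}
\int_0^1h(\dot\gamma,\dot\gamma)\,ds<-2\mu l^2 .
\end{equation}

Let $r>0$ be smaller than the injectivity radii of these metrics, and let $d_\tau$ be their distance functions. Take a $(k,d)$-family that is $\ell$-Lipschitz for $g$, with $\ell\ge\ell_0$, and an integer $K>\ell^2/r^2$. The function
\[
\mathcal E(\tau,x_0,\dots,x_K)=K\sum_{i=1}^Kd_\tau(x_{i-1},x_i)^2
\]
is smooth near the compact set $\{\mathcal E\le\ell^2\}$. Let $\nabla\mathcal E$ be its $g$-gradient in the variables $x_1,\dots,x_{K-1}$. Where $\nabla\mathcal E=0$, the broken $g^\tau$-geodesic through the $x_i$ is a geodesic of length $\sqrt{\mathcal E}$, and $\partial_\tau\mathcal E$ is the left side of \eqref{eq:long}. By compactness, for $A$ large enough,
\[
\partial_\tau\mathcal E-A\|\nabla\mathcal E\|^2<-2\mu\mathcal E
\quad\text{on }\{\ell_0^2\le\mathcal E\le\ell^2\}.
\]

Start at $\tau=0$ from $x_i=\gamma_z(i/K)$, where $\mathcal E\le\ell^2$. Keep $x_0$ and $x_K$ fixed, and move the other points by $dx/d\tau=-A\nabla\mathcal E$. The solution exists on $[0,\tau_0]$, depends continuously on $z$, and satisfies
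\[
\sqrt{\mathcal E}\le\max\{\ell_0,\ e^{-\mu\tau}\ell\}.
\]
The resulting broken geodesics have $g^\tau$-length at most $\sqrt{\mathcal E}$. Parametrized at constant speed, they form a family homotopic to $\gamma_z$ with fixed endpoints. Hence $\ell_{k,d}(g^\tau)\le\max\{\ell_0,e^{-\mu\tau}\ell_{k,d}(g)\}$. Since $\tau_0$ and $\ell_0$ do not depend on $k$ or $d$, the claim follows.
\end{proof}

\subsection{General results}

\begin{thm}\label{thm:main}
Suppose that \eqref{sys} has a CCM on the closed manifold $\calm$.
\begin{itemize}
\item[(a)] The images of the groups $\pi_1(G_t)$, $t\ge0$, under the orbit maps generate a central subgroup $\Gamma$ of finite index in $\pi_1(\calm)$.
\item[(b)] For each $t$, choose a sufficient ideal $\frn_t\subset\frg_t$, and let $N_t$ be the simply connected group with Lie algebra $\frn_t$, acting through $G_t$. For every odd $q\ge3$, the images of the groups $\pi_q(N_t)$, $t\ge0$, under the orbit maps span $\pi_q(\calm)\otimes\rat$.
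\end{itemize}
\end{thm}

\begin{proof}
1) \emph{Part (b).} Suppose that it fails for some $q$. Choose $\varphi\ne0$ vanishing on all these images, and define $c$ by \eqref{eq:c}. Every orbit map $N_t\to\calm$ is then an anchor. We show that the upper right Dini derivative satisfies
\begin{equation}\label{eq:dini}
D^+c(g_t)\le-\lambda\,c(g_t),\qquad t\ge0 .
\end{equation}
By Lemma~\ref{lem:basic}(ii), $c(g_t)$ is continuous in $t$, so \eqref{eq:dini} gives $c(g_t)\to0$. This contradicts the bound $c(g_t)\ge\sqrt{a_1}\,c(g_\circ)>0$ given by {\bf A0}.

Fix $t$. Write $g$, $G$, $\frn$ for the objects at that time, and put
\[
h=\partial_tg_t,\qquad \bar h=\int_Ga^*h\,da,
\]
where $da$ is the normalized Haar measure.

{\it Step 1: the variation is invariant modulo Lie derivatives.} Let $\mathcal L$ be the uniform closure of the space of tensors $L_Xg$ with $X$ smooth. It is invariant under $G$. Differentiating {\bf A2} in $t$ gives
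\[
L_{b_i}h=-L_{\partial_tb_i}\,g\in\mathcal L .
\]
Integrating along the flow of $b_i$, we get $\exp(sb_i)^*h-h\in\mathcal L$ for all $s$. The elements $a\in G$ with $a^*h-h\in\mathcal L$ form a closed subgroup, which is therefore all of $G$. Averaging yields
\begin{equation}\label{eq:hbar}
\bar h-h\in\mathcal L .
\end{equation}

{\it Step 2: averages along geodesics.} For a unit vector $v$, let $\mathcal A_S(v)$ be the mean of $\bar h(\dot\gamma,\dot\gamma)$ over $[0,S]$ along the geodesic with initial velocity $v$. This is a continuous $G$-invariant function. By \eqref{eq:geo}, the corresponding mean of any element of $\mathcal L$ tends to zero as $S\to\infty$, uniformly in $v$. By \eqref{eq:hbar}, this applies to $\bar h-(h+L_fg)$.

If $v$ is orthogonal to all the $b_i$, then so is the whole geodesic, and {\bf A1} holds along it. Fix $0<\mu<\lambda$. For $S$ large, we obtain $\mathcal A_S(v)<-2\mu$ for all such $v$.

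Now suppose that $J(v)$ vanishes on $\frn$. Since $\frn$ is sufficient and $J$ is equivariant, some $a_*v$ with $a\in G$ is orthogonal to all the $b_i$. Hence $\mathcal A_S(v)<-2\mu$ in this case too.

Let $Z_1,\dots,Z_l$ be a basis of $\frn$ and set $\beta(v,v)=\sum_jg(Z_j,v)^2$. This quantity is constant along geodesics, and $\mathcal A_S<-2\mu$ wherever it vanishes. The unit tangent bundle is compact, so $\bar h-\rho\beta$ satisfies \eqref{eq:avg} for a large constant $\rho$. By Lemma~\ref{lem:avg}, for small $\tau>0$,
\begin{equation}\label{eq:step2}
c\big(g+\tau(\bar h-\rho\beta)\big)\le e^{-\mu\tau}c(g).
\end{equation}

{\it Step 3: removing the term $\rho\beta$.} Put
\begin{equation}\label{eq:kappa}
\kappa(v)=-\tfrac12\tau\rho\sum_jg(Z_j,v)\,Z_j .
\end{equation}
The metric $g'=g+\tau\bar h$ is $G$-invariant, and
\[
\|v+\kappa(v)\|_{g'}^2=\big(g+\tau(\bar h-\rho\beta)\big)(v,v)+O(\tau^2)\|v\|_g^2 .
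\]
Lemma~\ref{lem:gauge}, Lemma~\ref{lem:basic}(ii) and \eqref{eq:step2} give
\begin{equation}\label{eq:step3}
c(g+\tau\bar h)\le\big(1-\mu\tau+O(\tau^2)\big)\,c(g).
\end{equation}

{\it Step 4: return to $g_{t+\tau}$.} Let $\varepsilon>0$. By \eqref{eq:hbar} there is a vector field $X$ with $h\le\bar h+L_Xg+2\varepsilon g$. If $\psi_\tau$ is its flow, then
\[
g_{t+\tau}\le\big(1+2\varepsilon\tau+O(\tau^2)\big)\,\psi_\tau^*(g+\tau\bar h).
\]
Lemma~\ref{lem:basic} and \eqref{eq:step3} give $D^+c(g_t)\le(\varepsilon-\mu)c(g_t)$. Letting $\varepsilon\to0$ and $\mu\to\lambda$ proves \eqref{eq:dini}.

2) \emph{Part (a).} The universal covering group of $G_t$ acts on $\tm$. It is connected, so it commutes with the deck transformations. Its subgroup $\pi_1(G_t)$ acts by the deck transformations given by the orbit map. Hence $\Gamma$ is central, and every $G_t$ acts on the cover $\tm/\Gamma$.

Suppose that $\Gamma$ has infinite index, so that this cover is noncompact. Lift all metrics and vector fields to it. Choose a point $x_0$ and a sequence $x_k\to\infty$ in it, and set
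\[
c_1(g)=\limsup_{k\to\infty}\frac{d_g(x_0,x_k)}{d_{g_\circ}(x_0,x_k)} .
\]
The function $c_1(g_t)$ is continuous in $t$ and takes values in $[\sqrt{a_1},\sqrt{a_2}]$.

Fix $t$, and let $\gamma_k$ be a shortest $g_t$-geodesic from the compact orbit $G_tx_0$ to $x_k$. It starts orthogonal to the orbit, so it is everywhere orthogonal to the $b_i$. Let $\psi_\tau$ be the flow of the frozen field $f(\cdot,t)$. Then
\[
\psi_\tau^*g_{t+\tau}=g_t+\tau(\partial_tg_t+L_fg_t)+O(\tau^2)
\]
uniformly on the cover. By {\bf A1}, the $g_{t+\tau}$-length of $\psi_\tau\circ\gamma_k$ is at most $(1-\lambda\tau+O(\tau^2))\,d_{g_t}(x_0,x_k)$. The distances from its endpoints to $x_0$ and $x_k$ are bounded independently of $k$. So $c_1$ satisfies \eqref{eq:dini}, which is again a contradiction.
\end{proof}

\begin{rem}
Formula \eqref{eq:kappa} has the form of the differential feedback $-\frac12\rho B^\top M\,\delta x$ of \cite{MS,WYM}, applied for a time $\tau$. Geometrically, subtracting $\tau\rho\beta$ is an infinitesimal version of Cheeger's shrinking of a metric along orbits \cite{Che}. The proof shows that this feedback shortens individual paths but does not lower $c$.
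\end{rem}

\begin{cor}\label{cor:ell}
If some system on the closed manifold $\calm$ has a CCM, then an orientable finite cover of $\calm$ is homotopy equivalent to $\mathbb T^r\times\tm$ for some $r\ge0$, and $\tm$ is rationally elliptic.
\end{cor}

\begin{proof}
The splitting is a known argument \cite{Got}, which we recall. By Theorem~\ref{thm:main}(a), $\Gamma$ is finitely generated and abelian, and it contains a subgroup $\Gamma'\cong\mathbb Z^r$ of finite index in $\pi_1(\calm)$. Every element of $\Gamma$ is joined to the identity by a path of diffeomorphisms of $\tm$ that commute with the deck group. So $\calm'=\tm/\Gamma'$ is orientable, and the paths for a basis of $\Gamma'$ descend to loops $A_1,\dots,A_r$ of diffeomorphisms of $\calm'$. The map
\[
\mathbb T^r\times\tm\to\calm',\qquad(\theta,x)\mapsto A_1(\theta_1)\cdots A_r(\theta_r)[x]
\]
induces isomorphisms on all homotopy groups. It is therefore a homotopy equivalence.

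In particular, $\tm$ has finitely generated homology. Apply Theorem~\ref{thm:main}(b) with $\frn_t=\frg_t$. The groups $N_t$ act on $\tm$, so by {\bf T2} the odd rational homotopy of $\tm$ has finite dimension. By {\bf T3}, so does all of its rational homotopy.
\end{proof}

\begin{rem}
The existence of Killing fields is thus not the only issue. A compact quotient of the Heisenberg group has a free circle action, and hence a nowhere vanishing Killing field for a suitable metric. The center of its fundamental group has infinite index, so it carries no CCM for any $m$.
\end{rem}

\subsection{Systems with few inputs}

Two input fields can generate a large nonabelian group $G_t$. The next proof shows that its semisimple part is nevertheless of no help.

\begin{thm}\label{thm:few}
Suppose that \eqref{sys} has a CCM on the closed manifold $\calm$.
\begin{itemize}
\item[(a)] If $m\le2$, or if the fields $b_i(\cdot,t)$ commute for each fixed $t$, then $\calm$ is homotopy equivalent to $\mathbb T^n$.
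\item[(b)] If $m=3$, then $\pi_q(\calm)\otimes\rat=0$ for all $q\ge4$.
\end{itemize}
\end{thm}

\begin{proof}
Write $\frg_t$ as the sum of its center and its simple ideals. In case (a), let $\frn_t$ be the center. In case (b), let $\frn_t$ be the sum of the center and the ideals isomorphic to $\mathfrak{su}(2)$.

These ideals are sufficient. For commuting fields this is clear, since $\frn_t=\frg_t$. Otherwise, identify $\frg_t$ with its dual by an invariant inner product. A coadjoint orbit in the annihilator of $\frn_t$ is then a product of adjoint orbits in the remaining simple ideals. By Lemma~\ref{lem:orbit} in the Appendix, each factor contains a point orthogonal to $b_1,\dots,b_m$. The sum of these points is the required covector.

In case (b), $N_t$ is a product of a vector space and copies of $S^3$. By Theorem~\ref{thm:main}(b), $\pi_q(\calm)\otimes\rat=0$ for odd $q\ge5$. Corollary~\ref{cor:ell} allows us to apply {\bf T3} to $\tm$ with $q_0=3$, which gives the claim.

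In case (a), $N_t$ is contractible. The same argument with $q_0=1$ shows that $\tm$ has no rational homotopy, so it has the rational homology of a point. Let $\calm'\simeq\mathbb T^r\times\tm$ be the cover in Corollary~\ref{cor:ell}. It is a closed orientable $n$-manifold with the rational homology of $\mathbb T^r$, so $r=n$. By the K\"unneth formula, $H_i(\tm;\mathbb Z)$ is a summand of $H_{n+i}(\calm';\mathbb Z)$, which is zero for $i>0$. Hence $\tm$ is contractible, and $\pi_1(\calm)$ is torsion-free.

The center of $\pi_1(\calm)$ has finite index, so the commutator subgroup is finite by Schur's theorem, and thus trivial. Therefore $\calm$ is aspherical with fundamental group $\mathbb Z^n$.
\end{proof}

\subsection{CCM on compact Lie groups}

Let $H$ be a compact connected Lie group of dimension $n\ge1$. Fix an invariant inner product on its Lie algebra, and write $\mathfrak h=\mathfrak h_1\oplus\dots\oplus\mathfrak h_l$ as an orthogonal sum of ideals that are simple or one-dimensional. The inputs can serve these ideals in turn.

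\begin{prop}\label{prop:con}
Let $m=\max_j\dim\mathfrak h_j$ and $\lambda>0$. There is a driftless time-periodic system on $H$, with $m$ pointwise independent left-invariant input fields, that has a time-periodic bi-invariant CCM of rate $\lambda$.
\end{prop}

\begin{proof}
If $l=1$, take a basis of $\mathfrak h$ and a constant bi-invariant metric. Then {\bf A1} is vacuous.

If $l\ge2$, then $m<n$, and the injective linear maps $\rea^m\to\mathfrak h$ form a connected manifold. Choose disjoint closed intervals $I_1,\dots,I_l\subset(0,1)$ of positive length. Choose a smooth $1$-periodic path $E(t)$ of injective maps whose range contains $\mathfrak h_j$ for $t\in I_j$. Let $b_i(\cdot,t)$ be the left-invariant field given by the $i$th column of $E(t)$.

Let $\chi_j\ge0$ be smooth and $1$-periodic, supported in $I_j+\mathbb Z$, with mean one. The solutions of
\[
\dot w_j=3\lambda(\chi_j-1)\,w_j,\qquad w_j(0)=1,
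\]
are positive and periodic. For $v=\sum_jv_j$ with $v_j\in\mathfrak h_j$, set $g_t(v,v)=\sum_jw_j(t)\|v_j\|^2$. These metrics are bi-invariant, so {\bf A0} and {\bf A2} hold. If $v$ is $g_t$-orthogonal to the range of $E(t)$, then $\chi_j(t)v_j=0$ for all $j$. Hence $\partial_tg_t(v,v)=-3\lambda g_t(v,v)$, which gives {\bf A1}.
\end{proof}

Let $m(H)$ be the least $m\ge1$ for which some system \eqref{sys} on $H$ has a CCM. No invariance is required of the system or of the metric.

\begin{thm}\label{thm:lie}
For a compact connected Lie group $H$ of positive dimension:
\begin{itemize}
\item[(a)] $m(H)=1$ if $H$ is a torus;
\item[(b)] $m(H)=3$ if $\mathfrak h\cong\rea^r\oplus\mathfrak{su}(2)^k$ with $k\ge1$;
\item[(c)] $4\le m(H)\le\max_j\dim\mathfrak h_j$ in all other cases.
\end{itemize}
\end{thm}

\begin{proof}
The upper bounds are Proposition~\ref{prop:con}. The rational homotopy of a compact simple group has dimension equal to the rank. It has dimension one in degree $3$, and the rest lies in odd degrees at least $5$. So a nonabelian $H$ is not homotopy equivalent to a torus, and $m(H)\ge3$ by Theorem~\ref{thm:few}(a). If some simple factor has rank at least two, Theorem~\ref{thm:few}(b) also excludes $m=3$.
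\end{proof}

{\it Example 1:} On $SO(3)$, no system with two inputs has a CCM, however its drift and input fields depend on state and time. On $SO(3)^k$, the attitude space of $k$ rigid bodies, three inputs shared among the bodies are enough for every $k$, and two are never enough. Likewise $m(U(2))=m(SO(4))=3$, while $m(SU(3))\ge4$ and $m(SO(5))\ge4$.

\section{Concluding remarks}

Time dependence can lower the number of inputs needed for a CCM on a closed manifold from $n$ to one. We have shown that it brings this number below three only on homotopy tori, and we have found the compact connected Lie groups on which three inputs suffice.

These results concern the certificate {\bf A0}--{\bf A2}. They do not address metrics without the Killing condition, tracking by other methods, or noncompact groups such as $SE(3)$. We have not determined $m(H)$ in case (c) of Theorem~\ref{thm:lie}, nor whether a torus with an exotic smooth structure can carry a CCM with one input.

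\appendix

For $m\le2$, the following lemma also follows from Tam's convexity theorem for planar projections of adjoint orbits \cite{Tam}.

\begin{lem}\label{lem:orbit}
Let $\frs$ be a compact simple Lie algebra and $P:\frs\to\rea^m$ a linear map. Suppose that $m\le2$, or that $m=3$ and $\frs\not\cong\mathfrak{su}(2)$. Then every adjoint orbit meets $\ker P$.
\end{lem}

\begin{proof}
First let $m=3$ and $\frs=\mathfrak{su}(l)$ with $l\ge3$. Au-Yeung and Tsing \cite{AT} proved that, for $l\ge3$, every linear image in $\rea^3$ of a unitary conjugacy class of Hermitian $l\times l$ matrices is convex. An orbit in $\frs$ has barycenter zero, so its image contains zero.

In the remaining cases, use the negative of the Killing form as inner product. Let $\xi$ minimize $\|P\xi\|$ on the orbit, suppose that $P\xi\ne0$, and put $\zeta=P^\top P\xi$. The first variation gives
\begin{equation}\label{eq:first}
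\langle P\xi,P[X,\xi]\rangle=0,\qquad X\in\frs ,
\end{equation}
that is, $[\xi,\zeta]=0$. Choose a Cartan subalgebra containing $\xi$ and $\zeta$, and let $X_\alpha$ be the component of $X$ in the real root plane of a positive root $\alpha$. The second variation gives
\begin{equation}\label{eq:second}
\|P[X,\xi]\|^2\ge\sum_{\alpha>0}\alpha(\xi)\alpha(\zeta)\,\|X_\alpha\|^2 .
\end{equation}
Let $\nu$ be the number of positive roots with $\alpha(\xi)\alpha(\zeta)>0$. Then $\nu\ge1$, because
\[
2\sum_{\alpha>0}\alpha(\xi)\alpha(\zeta)=\langle\xi,\zeta\rangle=\|P\xi\|^2>0 .
\]
By \eqref{eq:first} and \eqref{eq:second}, the map $X\mapsto P[X,\xi]$ injects the sum of these $\nu$ planes into $(P\xi)^\perp$. Hence $2\nu\le m-1$. This is a contradiction if $m\le2$, and it forces $\nu=1$ if $m=3$.

Suppose $\nu=1$. Then exactly one root hyperplane strictly separates $\xi$ from $-\zeta$. For a regular $\omega$ and small $\varepsilon>0$, the regular points $\xi-\varepsilon\zeta+\varepsilon^2\omega$ and $-\zeta+\varepsilon\xi+\varepsilon^2\omega$ are separated by that hyperplane only. So there are a closed Weyl chamber $C$ and a simple reflection $s_i$ for it with $\xi\in C$ and $-\zeta\in s_iC$.

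The chamber $C$ is the cone on the fundamental weights $\varpi_j$. Unless $j=k=i$, we have $\langle\varpi_j,s_i\varpi_k\rangle=\langle\varpi_j,\varpi_k\rangle\ge0$. In the excluded case,
\[
\langle\varpi_i,s_i\varpi_i\rangle=\tfrac12\|\alpha_i\|^2\big((A^{-1})_{ii}-1\big),
\]
where $A$ is the Cartan matrix. Since $\langle\xi,-\zeta\rangle<0$, we must have $(A^{-1})_{ii}<1$. By the tables in \cite[Plates I--IX]{Bou}, all diagonal entries of $A^{-1}$ are at least one unless $\frs\cong\mathfrak{su}(l)$ for some $l$. For $m=3$ these algebras were either excluded or treated above.
\end{proof}

\end{document}
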